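# Vanishing Selection Bias of Greedy Search in Ultra-high-dimensional Gaussian Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Lin and Li build a linear discriminant rule by adding features greedily until the gain in the sample Mahalanobis distance falls below a threshold. We study their algorithm for two Gaussian classes of comparable sizes, without any sparsity, signal strength or incoherence condition. We assume that $\log p=o(n)$, and that $p/n$ grows faster than every power of $\log n$, of the condition number and of the Mahalanobis distance. We prove that, simultaneously for all thresholds, the search either exhausts the sample or stops at a set on which the sample means and covariance are consistent, as if the set had been fixed in advance. This covers sets of size of order $n/\log(p/n)$, where uniform convergence fails. For a bounded distance and balanced classes, we also find the exact asymptotic error over any $O(n/\log(p/n))$ steps, including the overfitting phase. In that case, stopping just before the smallest increment is asymptotically as good as the best threshold at which the search stops. The requirement on the condition number is sharp. For forward stepwise regression with a correlated Gaussian design, the results identify $2\log(p/n)$ as the critical $F$-to-enter.

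*Key words and phrases:* greedy search; linear discriminant analysis; Mahalanobis distance; selection bias; stepwise regression.

## 1. Introduction

A classifier whose features are chosen from the training data usually looks better than it is. For stepwise linear discriminant analysis (LDA), this selection bias was documented by Murray (1977) and Rencher and Larson (1980). It is the reason that such procedures are tuned and assessed by cross-validation.

Yang, Lin and Li (2023) proposed a fast stepwise method for ultra-high-dimensional data, the greedy search LDA (GS-LDA). They proved its consistency when the Bayes slope has $s$ nonzero entries with $s^4\log p=o(n)$, the increments are bounded away from zero, and a useful feature always beats the useless ones. Under these conditions the selected set is nonrandom in the limit, so selection bias does not arise. This leaves open the question behind their method: when many weak and correlated features compete, how much of an observed increment is real?

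Existing results answer this question only in part. For general designs, forward selection is understood up to constant factors (Ing and Lai, 2011; Das and Kempe, 2011; Kozbur, 2020), as is the minimax risk of sparse LDA (Cai and Zhang, 2019). Statistical bounds of this type have a remainder of order $k\log p/n$ for $k$ features. The remainder does not vanish when features near the detection limit carry a fixed share of the signal. The sharp results of Fletcher and Rangan (2012) and Su (2018) concern independent features. A recent preprint on boosting (arXiv:2612.10720) describes a signal phase followed by noise rounds, for a block of signals and a separate field of noise features. For the Lasso, Bellec (2018) found a noise barrier, and Celentano, Montanari and Wei (2023) treated general Gaussian designs. Both rely on convexity.

We give an exact asymptotic answer for the greedy search, with no structure on the covariance beyond a weak bound on its condition number. The sample increments never fall below an explicit noise floor. Apart from a negligible total, each increment is either entirely real, or entirely spurious and equal to the floor. The floor rises as the search proceeds, so a fixed threshold cannot stop the search once it has begun to overfit. Hence GS-LDA has asymptotically no selection bias whenever it stops.

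The main obstacle is the phenomenon that Yang, Lin and Li emphasize. A feature with no marginal effect can become useful once others are selected. The search might therefore reach so many useful sets that it could choose among them by their noise. We rule this out by a deterministic counting lemma. For all orderings of all sets of $k$ features, nearly all of the Mahalanobis distance is gained on a subset from one small family. For a bounded condition number and distance, the logarithm of its size is $O(k\log\log p)$.

Section 2 sets up the notation, and Section 3 states the main results. Section 4 treats regression, Section 5 works out an example, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2. The Greedy Search Path

We observe $n_y$ independent vectors from $N(\mu_y,\Sigma)$ in $\mathbb R^p$, for $y=0,1$. Let $n=n_0+n_1$, $m=n-2$ and $\delta=\mu_0-\mu_1$. Let $\hat\mu_y$ be the class means, $\hat\delta=\hat\mu_0-\hat\mu_1$, and $\hat\Sigma$ the pooled covariance with divisor $m$. Using the divisor $n$ would only rescale the threshold. Then $\hat\delta$ and $\hat\Sigma$ are independent, and

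$$\hat\delta\sim N(\delta,v\Sigma/m),\qquad m\hat\Sigma\sim \mathrm{Wishart}(m,\Sigma),\qquad v=m(1/n_0+1/n_1).\tag{2.1}$$

For a set $S$ of features and $c\notin S$, put $\beta_S=\Sigma_{SS}^{-1}\delta_S$, $\Delta_S=\delta_S^T\beta_S$ and

$$\theta_{Sc}=\Delta_{S\cup\{c\}}-\Delta_S=\frac{(\delta_c-\Sigma_{cS}\beta_S)^2}{\sigma_{cc|S}},\qquad \sigma_{cc|S}=\sigma_{cc}-\Sigma_{cS}\Sigma_{SS}^{-1}\Sigma_{Sc}.$$

Hats denote sample versions, and $\Delta_p$ is the distance based on all features.

The search starts from $\hat S_0=\emptyset$. At step $j\le m$ it adds the feature $s_j$ that maximizes $\hat\theta_{\hat S_{j-1}c}$. We write $\hat\theta_j$ for this maximum, and $\theta_j=\theta_{\hat S_{j-1}s_j}$ for the real increment of the same feature. Put

$$\hat D_k=\sum_{j\le k}\hat\theta_j=\hat\Delta_{\hat S_k},\qquad D_k=\sum_{j\le k}\theta_j=\Delta_{\hat S_k},\qquad v_j=v+\hat D_{j-1}.$$

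Let $\hat\beta_k$ be $\hat\beta_{\hat S_k}$ padded with zeros.

GS-LDA with threshold $\tau$ stops at $k(\tau)=\min\{1\le k<m:\hat\theta_{k+1}<\tau\}$. We call $\tau$ *terminating* if such a $k$ exists. Otherwise the search takes all $m$ possible steps.

We call the problem *balanced* if $n_0=n_1$ and the priors are equal. In that case $R_k$ denotes the misclassification error, given the training data, of the rule based on the sign of $\hat\beta_k^T\{x-(\hat\mu_0+\hat\mu_1)/2\}$.

## 3. Theoretical Properties

All parameters may depend on $n$. Let $\kappa$ and $\lambda_{\min}$ be the condition number and the smallest eigenvalue of the correlation matrix of $\Sigma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Put

$$L=\log(p/n),\qquad \ell=2L/m.$$

**Condition 1.** $v$ is bounded away from zero and infinity, $p>n$, and $L=o(n)$.

**Condition 2.** $\log\kappa+\log(1+\Delta_p)+\log\log n=o(L)$.

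Both conditions hold if the class sizes are comparable, $p=n^a$ with $a>1$, and $\kappa$ and $1+\Delta_p$ are $n^{o(1)}$. If $\log p$ is a fractional power of $n$, then $\kappa$ and $\Delta_p$ may grow polynomially in $n$. No sparsity is required of $\delta$, $\Sigma$, $\Sigma^{-1}$ or the Bayes slope.

**Theorem 1.** *Under Conditions 1–2, there is a nonrandom family $\mathcal F_n$ of sets, with $\log|\mathcal F_n|=o(n)$, such that the following holds with probability tending to one: every terminating $\tau$ has $k(\tau)\le\lceil2/\ell\rceil$ and $\hat S_{k(\tau)}\in\mathcal F_n$.*

*Consequently, uniformly over terminating $\tau$, the set $S=\hat S_{k(\tau)}$ satisfies*

$$\|\Sigma_{SS}^{-1/2}\hat\Sigma_{SS}\Sigma_{SS}^{-1/2}-I\|=o_P(1),\qquad \|\Sigma_{SS}^{-1/2}(\hat\mu_y-\mu_y)_S\|=o_P(1),\quad y=0,1.\tag{3.1}$$

*Both $\hat\Delta_S^{1/2}-\Delta_S^{1/2}$ and $\|\Sigma_{SS}^{1/2}(\hat\beta_S-\beta_S)\|$ are $o_P(1+\Delta_S^{1/2})$. In the balanced case,*

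$$R_{k(\tau)}=\Phi\{-\Delta_S^{1/2}/2+o_P(1+\Delta_S^{1/2})\}.$$

Thus the apparent error, the true error and the Bayes error of the selected features agree in the limit. The threshold may depend on the data. More generally, if an event has probability at most $e^{-cn}$ for each fixed set, then its probability for the selected set tends to zero.

The next theorem describes the path whether or not the search is stopped.

**Theorem 2.** *Assume Conditions 1–2.*

*(a) Uniformly in $j\le m$, $\hat\theta_j\ge\{1-o_P(1)\}\ell v_j$.*

*Suppose also that $\Delta_p$ is bounded, and fix $T>0$. The following statements hold uniformly in $k\le\lceil T/\ell\rceil$.*

*(b) The steps $1,\dots,k$ can be split into two sets $J_1$ and $J_0$ such that*

$$\sum_{j\in J_1}|\hat\theta_j-\theta_j|+\sum_{j\in J_0}\big(\theta_j+|\hat\theta_j-\ell v_j|\big)=o_P(1).$$

*(c) With $G_{jk}=\exp\{\sum_{j<i\le k}(\hat\theta_i-\theta_i)/v_i\}$,*

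$$\hat\beta_k^T\delta=\sum_{j\le k}\theta_jG_{jk}+o_P(1),\qquad \hat\beta_k^T\Sigma\hat\beta_k=\sum_{j\le k}\hat\theta_jG_{jk}^2+o_P(1).$$

*In the balanced case, for those $k$ with $\hat D_k$ bounded away from zero,*

$$R_k=\Phi\left(-\frac{\sum_{j\le k}\theta_jG_{jk}}{2(\sum_{j\le k}\hat\theta_jG_{jk}^2)^{1/2}}\right)+o_P(1).$$

*(d) If $\kappa$ is bounded, then $\sum_{c\notin\hat S_k}\big(\theta_{\hat S_kc}^{1/2}-\hat\theta_{k+1}^{1/2}\big)_+^2=o_P(1)$.*

We call $\ell v_j$ the noise floor. By (b), steps that mix signal and noise contribute nothing in the limit. By (c), the error depends on $\Sigma$ only through the two sequences of increments. Part (d) says that the search overlooks a negligible amount of signal.

If $\delta=0$, then (a) and (b) give $\hat D_k=v(e^{k\ell}-1)+o_P(1)$, although $D_k=0$. Theorem 1 therefore cannot follow from uniform convergence over sets of size $1/\ell$.

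The two theorems remove the need to tune $\tau$. Run the search once, and let $\hat k$ be the first minimizer of $\hat\theta_{k+1}$ over $1\le k\le\lceil2/\ell\rceil$.

**Corollary 1.** *Assume Conditions 1–2, a balanced problem and bounded $\Delta_p$. Then*

$$R_{\hat k}=\inf_{\tau\text{ terminating}}R_{k(\tau)}+o_P(1)=\Phi(-\hat D_{\hat k}^{1/2}/2)+o_P(1).$$

*If $\kappa$ is also bounded, then*

$$D_{\hat k}\ge\max_{U\subseteq\{1,\dots,p\}}\left\{\Delta_U-|U|\,\ell\,(v+\Delta_p)/\lambda_{\min}\right\}-o_P(1).$$

Under all these assumptions, $R_{\hat k}$ converges to the Bayes error if the Bayes slope has $s$ nonzero entries with $s\log(p/n)=o(n)$.

Finally, the requirement on $\kappa$ in Condition 2 cannot be relaxed to a small power of $p/n$.

**Proposition 1.** *Fix $\alpha\in(0,1)$, and let $n_0=n_1$, $L\to\infty$ and $L=o(n)$. There are populations with bounded $\Delta_p$ and $\kappa\le(p/n)^\alpha+2$, and thresholds $\tau$, with the following property. With probability tending to one, $\tau$ is terminating and $\|\Sigma_{SS}^{1/2}(\hat\beta_S-\beta_S)\|$ is bounded away from zero at $S=\hat S_{k(\tau)}$.*

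## 4. Forward Stepwise Regression

Suppose we observe $n$ independent copies of a centered Gaussian vector $(y,x)$, with $\mathrm{Var}(y)=1$ and $x\in\mathbb R^p$. Forward stepwise regression adds the predictor that most reduces the residual sum of squares. It accepts steps as long as

$$F_j=(n-j)(\mathrm{RSS}_{j-1}-\mathrm{RSS}_j)/\mathrm{RSS}_j\ge f.$$

Let $\hat S$ be the final set, and let $\kappa$ now refer to the correlation matrix of $x$.

**Corollary 2.** *Suppose that $p>n$, $L=o(n)$, $\log\kappa+\log\log n=o(L)$, and $\mathrm{Var}(y\mid x)$ is bounded away from zero. Fix $\epsilon>0$.*

*(a) If $f\ge(2+\epsilon)L$, then the final $\mathrm{RSS}/n$ and the mean squared prediction error of the fitted model both equal $\sigma^2_{\hat S}+o_P(1)$, where $\sigma_S^2=\mathrm{Var}(y\mid x_S)$.*

*(b) If $f\le(2-\epsilon)L$, then the final $\mathrm{RSS}/n$ tends to zero in probability.*

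## 5. An Example with Correlated Signals

Suppose there are $g$ independent groups of $q$ features, where $q$ is fixed and $g\ell\to\rho\in(0,\infty)$. Each group has covariance $\Sigma_0$ and mean difference $\ell^{1/2}d$, with $\Sigma_0$ and $d$ fixed. The other features are independent of the groups and have no mean difference. They may have any covariance that keeps $\kappa$ bounded.

Run the population search on $(d,\Sigma_0)$. Let $\vartheta_1,\dots,\vartheta_q$ be its increments, and put $x_i=\min_{i'\le i}\vartheta_{i'}$. We assume that at each step $i$, every candidate other than the winner has an increment below $x_i$. This holds for any pair with unequal marginal increments, including a pair in which one feature helps only through its correlation with the other. Define

$$\Psi(x)=\rho\sum_i\vartheta_iI(x_i\ge x),\qquad D^*=\max\{t\ge0:\Psi(4+t)\ge t\}.$$

**Proposition 2.** *In this model, assume Conditions 1–2 and a balanced problem. Then $\min_{j\ge2}\hat\theta_j/\ell\to4+D^*$ in probability. For every fixed $T$, uniformly in $k\le\lceil T/\ell\rceil$, we have $D_k=\min(\hat D_k,D^*)+o_P(1)$. Along any such steps with $\hat D_k\to t>0$, the error $R_k$ converges in probability to $\Phi(-t^{1/2}/2)$ if $t\le D^*$, and to*

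$$\Phi\left(-\frac{D^*}{2\{D^*+(4+D^*)(t-D^*)/(4+t)\}^{1/2}}\right)\quad\text{if }t>D^*.$$

Here the search stops for thresholds above $(4+D^*)\ell$ and exhausts the sample for thresholds below it, up to a factor $1+o(1)$. If $D^*>0$, the limiting error remains below $1/2$ even as $t\to\infty$.

## 6. Discussion

The results give the stopping rule of Yang, Lin and Li a guarantee that does not depend on finding the right features. Whatever set the search stops at, the training data assess it correctly in the limit.

The errors may decay only logarithmically, and we make no claim about accuracy at moderate sample sizes. For a general $\Sigma$, Theorem 2(c) expresses the error through the increments along the realized path. We obtain a nonrandom limit only in Section 5. The proofs use normality, and they do not cover $p/n$ bounded by a power of $\log n$. We do not know whether the term $\log\log n$ in Condition 2 can be removed.

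## Supplementary Materials: Proofs

### S1. Preliminaries

The search is invariant to rescaling the features. We therefore take $\Sigma$ to be a correlation matrix, so that its eigenvalues lie in $[1/\kappa,\kappa]$. Write $\hat\Sigma=X^TX$, where $X$ has $m$ independent $N(0,\Sigma/m)$ rows and is independent of $\hat\delta$. To *whiten* a set of features is to transform them linearly so that their population covariance is $I$.

"W.h.p." means with probability tending to one. Terms $o(1)$ are nonrandom and uniform over the sets and steps considered. Constants $C$ may change from line to line.

Fix $S$ with $|S|<m$, and regress the other features on those in $S$. Since $\|X_S\hat\beta_S\|^2=\hat\Delta_S$, conditionally on $(\hat\delta_S,X_S)$ we have

$$\frac{\hat\delta_c-\hat\Sigma_{cS}\hat\beta_S}{\sigma_{cc|S}^{1/2}}=a_c+\Big(\frac{v+\hat\Delta_S}{m}\Big)^{1/2}\xi_c,\qquad \frac{m\hat\sigma_{cc|S}}{\sigma_{cc|S}}\sim\chi^2_{m-|S|}.\tag{S.1}$$

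Here $a_c^2=\theta_{Sc}$ and $\xi\sim N(0,P_S)$, where $P_S$ is the partial correlation matrix given $S$. The eigenvalues of a Schur complement lie between the extreme eigenvalues of the full matrix. Hence $\|P_S\|\le\kappa$. Since $a^TP_S^{-1}a=\Delta_p-\Delta_S$, we also have $\sum_c\theta_{Sc}\le\kappa\Delta_p$.

Fix $T$, and let $K=\lceil T/\ell\rceil$ and $h=\lfloor\log_2K\rfloor+1$. Then $K\to\infty$ and $K=o(m)$. Uniformly in $\nu\le K$ and in bounded $x$,

$$\sum_{i\le\nu}\binom pi\le e^{m\nu\ell/2+o(m)},\qquad P(\chi_K^2\ge mx)\le e^{-mx/2+o(m)}.\tag{S.2}$$

These follow from the bound $(ep/\nu)^\nu$ and from Chernoff's inequality.

We also use the following result of Davidson and Szarek (2001). For $d\le a$, all singular values of an $a\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.

There are constants $c_0,C_0>0$ such that, w.h.p., for all $|S|\le K$,

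$$c_0\Sigma_{SS}\preceq\hat\Sigma_{SS}\preceq C_0\Sigma_{SS},\qquad \|\Sigma_{SS}^{-1/2}(\hat\delta-\delta)_S\|^2\le C_0.\tag{S.3}$$

The upper bounds follow from the preceding inequalities. For the lower bound, whiten $S$ and take a net of mesh $(c_0/C_0)^{1/2}$ on the unit sphere. It has $e^{o(m)}$ points. Each point $w$ satisfies $P(\|X_Sw\|^2\le4c_0)\le(4ec_0)^{m/2}$. For small $c_0$, a union bound over the sets and the points proves the claim.

### S2. Proof of Theorem 2(a)

Fix $\epsilon\in(0,1)$ and $|S|<m$. We have

$$\sum_{c=1}^p(1-\sigma_{cc|S})=\mathrm{tr}\{\Sigma_{SS}^{-1}(\Sigma^2)_{SS}\}\le\kappa n=o(p).$$

So the set $U=\{c:\sigma_{cc|S}\ge1-\epsilon\}$ has at least $p/2$ elements.

Condition as in (S.1). Put $a_c'=a_c\{m/(v+\hat\Delta_S)\}^{1/2}$, $u=\{2(1-\epsilon)L\}^{1/2}$ and

$$f(\xi)=\Big\{\sum_{c\in U}(|a_c'+\xi_c|-u)_+^2\Big\}^{1/2}.$$

The mean of each summand is smallest when $a'_c=0$. Thus, for large $n$,

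$$Ef^2\ge(p/2)\,P\{|N(0,1)|>u+1\}\ge ne^{\epsilon L/2}.$$

The function $f$ is $\sqrt\kappa$-Lipschitz in a standard Gaussian vector. Hence $\mathrm{Var}(f)\le\kappa$, and Gaussian concentration gives

$$P(f=0)\le e^{-(Ef)^2/(2\kappa)}\le\exp(-ne^{\epsilon L/4}).$$

There are at most $e^{n(L+1)}$ sets $S$, so w.h.p. $f>0$ for all of them. Since $\log p=o(n)$, w.h.p. we also have $\hat\sigma_{cc|S}\le\hat\sigma_{cc}\le1+\epsilon$ for all $c$ and $S$. Therefore

$$\max_c\hat\theta_{Sc}\ge(1-\epsilon)^2(1+\epsilon)^{-1}\ell(v+\hat\Delta_S)$$

for every $S$ with $|S|<m$. ∎

### S3. The counting lemma

The next lemma is deterministic. Its proof uses the dyadic decomposition from the Rademacher–Menshov inequality, a random projection (Johnson and Lindenstrauss, 1984), and a perceptron covering argument (Zhang, 2002). The idea of a small family of "containers" goes back to Kleitman and Winston (1982).

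**Lemma 1.** *Let $3\le K\le p$, $0<\epsilon<1$ and $M=1+\Delta_p$. There is a family $\mathcal A$ of sets with*

$$\log|\mathcal A|\le CK\log(2\kappa M\epsilon^{-1}\log p),$$

*where $C$ is absolute, that has the following property. For any distinct features $s_1,\dots,s_k$ with $k\le K$, put $S_j=\{s_1,\dots,s_j\}$. Then some $A\in\mathcal A$ with $A\subseteq S_k$ satisfies*

$$\sum_{j:\,s_j\notin A}\theta_{S_{j-1}s_j}\le\epsilon.$$

*Proof.* Let $b_j$ be $\beta_{S_j}$ padded with zeros, and let $b_0=0$. For an interval $I=(i,j]$, put $b_I=b_j-b_i$. Then $b_I^T\Sigma b_I=\Delta_{S_j}-\Delta_{S_i}$. From now on $I$ ranges over the dyadic intervals contained in $(0,k]$. These form at most $h$ levels of disjoint intervals, so

$$\sum_I\|b_I\|^2\le W:=\kappa Mh.\tag{S.4}$$

*Step 1: the gain outside a set.* Let $A\subseteq S_k$ and $N=S_k\setminus A$. We claim that

$$\sum_{s_j\in N}\theta_{S_{j-1}s_j}\le\kappa^2(h+1)\Big\{\|\delta_N\|^2+\sum_I\|\Sigma_{NA}b_{I,A}\|^2\Big\}.\tag{S.5}$$

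Put $N_j=N\cap S_j$ and $y(j)=\delta_N-\Sigma_{NA}b_{j,A}$. The normal equations give $\Sigma_{N_jN_j}b_{j,N_j}=y(j)_{N_j}$. Let $Q$ be the lower Cholesky factor of $\Sigma_{NN}$ in the given order. For $s=s_j\in N$, it follows that

$$\delta_s-(\Sigma b_{j-1})_s=\sigma_{ss|N_{j-1}}^{1/2}\,[Q^{-1}y(j-1)]_s.$$

Conditional variances lie in $[1/\kappa,1]$, so $\theta_{S_{j-1}s}\le\kappa[Q^{-1}y(j-1)]_s^2$.

The vector $b_{j-1}$ is a sum of at most $h$ of the $b_I$. By the Cauchy–Schwarz inequality,

$$[Q^{-1}y(j-1)]_s^2\le(h+1)\Big\{[Q^{-1}\delta_N]_s^2+\sum_I[Q^{-1}\Sigma_{NA}b_{I,A}]_s^2\Big\}.$$

Summing over $s\in N$ and using $\|Q^{-1}\|^2\le\kappa$ proves (S.5).

*Step 2: the choice of $A$.* Put $\eta=\epsilon/\{5\kappa^2(h+1)\}$ and $r_0=\lceil\kappa^2W/\eta\rceil$. Define $A_0=\{c\in S_k:\delta_c^2\ge\eta/K\}$ and

$$A_{r+1}=A_r\cup\Big\{c\in S_k:\sum_I(\Sigma_{cA_r}b_{I,A_r})^2\ge\eta/K\Big\}.$$

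The layers $A_{r+1}\setminus A_r$ are disjoint. By (S.4), some $r<r_0$ therefore has $\sum_I\|b_{I,A_{r+1}\setminus A_r}\|^2\le\eta/\kappa^2$. Take $A=A_{r+1}$.

By construction, $\|\delta_N\|^2\le\eta$ and $\sum_I\|\Sigma_{NA_r}b_{I,A_r}\|^2\le\eta$. Together with the bound on the last layer, this gives $\sum_I\|\Sigma_{NA}b_{I,A}\|^2\le4\eta$. Thus the right side of (S.5) is at most $\epsilon$.

*Step 3: each layer lies in one of a few small pools.* Fix a set $B$ with $|B|\le K$. We construct at most $e^{K/r_0}$ *pools*, which are sets determined by $B$, $\Sigma$ and $\delta$. For any finite family of vectors $x_I\in\mathbb R^B$ with $\sum_I\|x_I\|^2\le W$, one of the pools will contain every $c$ with

$$w(c):=\sum_I(u_c^Tx_I)^2\ge\eta/K,\qquad\text{where }u_c=\Sigma_{Bc}.$$

Put

$$d=\lceil16\log(2p)\rceil,\qquad \alpha^2=\frac{\eta}{16Kd},\qquad \rho=\frac{\eta}{48Wdr_0\log(2pd+1)}.$$

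Call $c$ *strong* if $\|u_c\|^2>\rho$, and *weak* otherwise. Since $\sum_c\|u_c\|^2\le\kappa K$, at most $\kappa K/\rho$ features are strong.

Multiply the matrix with columns $x_I$ on the right by a matrix with $d$ columns and independent $N(0,1/d)$ entries. Call the product $Y$. We have $P(\chi_d^2<d/2)\le e^{-d/16}$. With Markov's inequality, this shows that some realization satisfies

$$\|Y\|_F^2\le3W,\qquad \|Y^Tu_c\|^2\ge w(c)/2\quad\text{for all }c.$$

Approximate each column $y$ of $Y$ as follows. Start from $y'=0$. While some weak $c$ has $|u_c^T(y-y')|>\alpha$, add $\pm(\alpha/\rho)u_c$ to $y'$, with the sign of that inner product. Each update reduces $\|y-y'\|^2$ by at least $\alpha^2/\rho$. There are thus at most $3W\rho/\alpha^2$ updates over all columns.

An update is specified by a column, a feature and a sign. The resulting matrix $Y'$ therefore has at most $(2pd+1)^{3W\rho/\alpha^2}=e^{K/r_0}$ possible values. It satisfies $\|Y'\|_F^2\le12W$. If $c$ is weak and $w(c)\ge\eta/K$, then

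$$\|Y'^Tu_c\|\ge(2^{-1/2}-1/4)(\eta/K)^{1/2}\ge(\eta/K)^{1/2}/4.$$

The pool of $Y'$ consists of the strong features, those with $\|Y'^Tu_c\|^2\ge\eta/(16K)$, and those with $\delta_c^2\ge\eta/K$. We have $\sum_c\|Y'^Tu_c\|^2\le12\kappa^2W$ and $\|\delta\|^2\le\kappa M$. So the pool has at most $K\Lambda$ elements, where

$$\Lambda=\kappa/\rho+(192\kappa^2W+\kappa M)/\eta.$$

*Step 4: counting.* Let $\mathcal A$ consist of all sets of size at most $K$ that can be built from $\emptyset$ in $r_0+1$ rounds. In each round we choose a pool of the current set and add any of its new elements, possibly none. By Step 3, $\mathcal A$ contains the set constructed in Step 2.

Give weight $x=1/(r_0\Lambda)$ to each added element. A round multiplies the total weight of the constructions by at most $e^{K/r_0}(1+x)^{K\Lambda}\le e^{2K/r_0}$. Hence $|\mathcal A|\le e^{4K}(r_0\Lambda)^K$. Finally, $r_0\Lambda$ is bounded by a fixed power of $2\kappa M\epsilon^{-1}\log p$. ∎

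From now on, $\mathcal A$ is the family for $\epsilon=1/h$. Condition 2 gives $\log|\mathcal A|=o(m)$.

### S4. Fixed chains

A *chain* is a strictly increasing sequence $\emptyset=U_0\subset\dots\subset U_b$ with $|U_b|\le K$ and $b\le2h^3+1$. A *marked chain* also specifies a set $A\in\mathcal A$ with $A\subseteq U_b$. Put $\nu=|U_b\setminus A|$. Condition 2 gives $(2h^3+1)^K=e^{o(m)}$. By (S.2), the number of marked chains with a given $\nu$ is therefore at most

$$e^{m\nu\ell/2+o(m)}.\tag{S.6}$$

Fix a chain, and whiten $U_b$ by a block lower triangular map. The subscript $(i)$ refers to the block $U_i\setminus U_{i-1}$, of size $d_i$. Then $X_{(i)}$ has independent $N(0,1/m)$ entries. Also $\hat\delta_{(i)}=a_{(i)}+\sqrt v\,g_{(i)}$, where $a$ is the whitened $\delta$ and $g_{(i)}\sim N(0,I/m)$.

Let $t_i=\hat\Delta_{U_i}$ and $u_i=X_{U_i}\hat\beta_{U_i}$, so that $\|u_i\|^2=t_i$. Let $\Pi_i$ be the projection onto the column space of $X_{U_i}$. Define

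$$\zeta_{(i)}=\frac{\sqrt v\,g_{(i)}-X_{(i)}^Tu_{i-1}}{(v+t_{i-1})^{1/2}},\qquad \Gamma_i=X_{(i)}^T(I-\Pi_{i-1})X_{(i)},\qquad E_i=\Pi_{i-1}X_{(i)}+\frac{u_{i-1}\zeta_{(i)}^T}{(v+t_{i-1})^{1/2}}.$$

Given the earlier blocks, $\zeta_{(i)}$, $(I-\Pi_{i-1})X_{(i)}$ and $E_i$ are jointly Gaussian and uncorrelated, hence independent. Their conditional laws are as follows:

- $\zeta_{(i)}\sim N(0,I/m)$;
- $m\Gamma_i\sim\mathrm{Wishart}(m-|U_{i-1}|,I)$;
- the columns of $E_i$ are independent centered Gaussian vectors with covariance at most $I/m$.

The first two laws do not depend on the earlier blocks. Hence all the $\zeta_{(i)}$ and $\Gamma_i$ are mutually independent. Let $\zeta$ be the vector formed by stacking the $\zeta_{(i)}$.

Put

$$r_{(i)}=a_{(i)}+(v+t_{i-1})^{1/2}\zeta_{(i)},\qquad x_{(i)}=\Gamma_i^{-1}r_{(i)},\qquad \rho_i=\frac{\zeta_{(i)}^Tx_{(i)}}{(v+t_{i-1})^{1/2}}.$$

Let $X_U^+=(X_U^TX_U)^{-1}X_U^T$, and pad vectors with zeros. Block inversion gives $t_i=t_{i-1}+r_{(i)}^Tx_{(i)}$ and

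$$\hat\beta_{U_i}=\hat\beta_{U_{i-1}}+x_{(i)}-X_{U_{i-1}}^+X_{(i)}x_{(i)}=(1+\rho_i)\hat\beta_{U_{i-1}}+x_{(i)}-X_{U_{i-1}}^+E_ix_{(i)}.$$

Hence, with $G_i=\prod_{i<i'\le b}(1+\rho_{i'})$,

$$\hat\beta_{U_b}=\sum_iG_ix_{(i)}-\omega,\qquad \omega=\sum_iG_iX_{U_{i-1}}^+E_ix_{(i)}.\tag{S.7}$$

Finally, let $\gamma_i=(1-|U_{i-1}|/m)^{1/2}=1-o(1)$ and $\eta_i=\|\Gamma_i^{1/2}-\gamma_iI\|$. Two block triangular whitenings differ by a block diagonal orthogonal matrix. The statements below therefore do not depend on which one is used.

**Lemma 2.** *W.h.p., every marked chain satisfies $\sum_i\eta_i^2\le C$ and $\|\zeta\|^2\le\nu\ell+o(1)$.*

*For each $\epsilon>0$ there is also $c_\epsilon>0$ such that, w.h.p., every marked chain with $\|\zeta\|^2\ge\nu\ell-c_\epsilon$ has the following properties.*

*(i) $\max_i\eta_i\le\epsilon$.*

*(ii) $\|\omega\|^2\le\epsilon^2\sum_iG_i^2\|x_{(i)}\|^2$.*

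*(iii) If $\kappa$ and $\Delta_p$ are bounded, then for $S=U_b$ in (S.1),*

$$\max_{c\notin S}\hat\sigma_{cc|S}/\sigma_{cc|S}\le1+\epsilon,\qquad \sum_{c:\,\theta_{Sc}\ge v\ell/2}\xi_c^2\le\epsilon m.$$

*Proof.* The singular value bound gives $\eta_i\le(\sqrt{d_i}+y_i)/\sqrt m$, where the $y_i\ge0$ are independent and $P(y_i>x)\le2e^{-x^2/2}$. Thus $Ee^{y_i^2/4}\le3$, and $P(\sum_iy_i^2>Cm)\le3^Ke^{-Cm/4}$. With (S.6), this proves the first bound. The second follows from (S.2) and (S.6).

We next show that, for a fixed chain and conditionally on $\zeta$, each of (i)–(iii) fails with exponentially small probability. For (ii), we count only failures on the event (S.3).

For (i), this follows from the tail of $y_i$ and independence.

For (ii), let $\mathcal G$ be generated by all the $\zeta_{(i)}$ and $\Gamma_i$. The quantities $t_i$, $x_{(i)}$ and $G_i$ are $\mathcal G$-measurable. The pairs $(\zeta_{(i')},\Gamma_{i'})$ with $i'>i$ are independent of the first $i$ blocks. So the law of $E_i$ given the earlier blocks is unchanged by further conditioning on $\mathcal G$.

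Form $\tilde\omega$ from $\omega$ by dropping the terms with $\|X_{U_{i-1}}^+\|^2>1/c_0$. On (S.3), $\tilde\omega=\omega$. Given $\mathcal G$, the projection of $\tilde\omega$ on a unit vector is a sum of conditionally Gaussian martingale differences. Their total conditional variance is at most $\sum_iG_i^2\|x_{(i)}\|^2/(c_0m)$. A $1/2$-net then bounds the failure probability by $5^Ke^{-c_0\epsilon^2m/8}$.

For (iii), condition on $(\hat\delta_S,X_S)$, which determines $\zeta$, and use (S.1). The first inequality follows from a chi-squared bound and $\log p=o(m)$. The sum in the second has at most $2\kappa\Delta_p/(v\ell)=o(m)$ terms. It is stochastically smaller than $\kappa$ times a chi-squared variable with that many degrees of freedom.

The total conditional failure probability is thus at most $e^{-c_\epsilon m}$, for some $c_\epsilon>0$ and large $n$. By (S.2), the probability that $\|\zeta\|^2\ge\nu\ell-c_\epsilon$ and a failure occurs is at most $\exp\{-m\nu\ell/2-c_\epsilon m/2+o(m)\}$. Multiplying by (S.6) and summing over $\nu$ completes the proof. ∎

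### S5. Proofs of Theorem 1 and Theorem 2(b)–(d)

We work on the events of Theorem 2(a), (S.3) and Lemma 2. Fix $k\le K$, and put $V=v+\hat D_k$.

Call a step *heavy* if $\hat\theta_j>V/h^3$, and make it a block by itself. Cut the remaining steps, from left to right, into maximal consecutive *light* blocks with total sample increment at most $V/h^3$. Any two adjacent blocks have total above $V/h^3$, so the blocks define a chain. Mark it with the set $A$ that Lemma 1 assigns to $s_1,\dots,s_k$.

Whiten by the Cholesky factor in the order of selection, so that $a_j^2=\theta_j$. Let $Q_i$ be the lower Cholesky factor of $\Gamma_i$, and put $z_{(i)}=Q_i^{-1}r_{(i)}$. Then $z_j^2=\hat\theta_j$ and $x_{(i)}=Q_i^{-T}z_{(i)}$.

We need the bound $\|Q_i-\gamma_iI\|\le Ch\eta_i$, which is of a known type (Edelman and Mascarenhas, 1995). To prove it, let $\mathcal T$ keep the strictly lower triangle of a matrix and half of its diagonal. Splitting the triangle dyadically into rectangles shows that $\|\mathcal T(B)\|\le(h+1)\|B\|$. The Cholesky factor $Q(s)$ of $\gamma_i^2I+s(\Gamma_i-\gamma_i^2I)$ satisfies

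$$Q'=Q\,\mathcal T\{Q^{-1}(\Gamma_i-\gamma_i^2I)Q^{-T}\}.$$

By (S.3), both $Q(s)$ and its inverse are bounded. Integrating over $0\le s\le1$ gives the bound.

On a light block, $\|z_{(i)}\|^2\le V/h^3$. Therefore

$$\sum_{i\text{ light}}\big(\|r_{(i)}-z_{(i)}\|^2+\|x_{(i)}-z_{(i)}\|^2\big)\le\frac{CV}{h}\sum_i\eta_i^2+o(V)=o(V).\tag{S.8}$$

Let $J_0$ consist of the steps in light blocks with $s_j\notin A$, and let $J_1$ consist of the other steps. For $j$ in block $i$, put $w_j=v+t_{i-1}$, so that $v_j-V/h^3\le w_j\le v_j$. There are fewer than $h^3$ heavy steps, and $\ell h^3\to0$. Lemma 1 and (S.8) now give

$$\ell|J_0|=\nu\ell-o(1),\qquad \sum_{J_0}a_j^2=o(1),\qquad \sum_{J_0}(z_j-w_j^{1/2}\zeta_j)^2=o(V).\tag{S.9}$$

**Proof of Theorem 1.** Let $k=k(\tau)$ and $V=v+\hat D_k$. By Theorem 2(a), $\tau>\hat\theta_{k+1}\ge\{1-o(1)\}\ell V$. Also $\hat\theta_j\ge\tau$ for $2\le j\le k$, so $(k-1)\tau\le V$. Hence $k\le\lceil2/\ell\rceil$, and the construction above applies with $T=2$.

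Put $q_j=w_j/V\in[0,1]$. If $j$ is the $i$th largest element of $J_0\setminus\{1\}$, then $q_j\le1-i\tau/V$. Since $q(2-q)\le1$, (S.9) yields

$$\|\zeta\|^2\ge\sum_{J_0}(2-q_j)q_j\zeta_j^2=\sum_{J_0}(2-q_j)\frac{\hat\theta_j}{V}-o(1)\ge\sum_{i<|J_0|}(1+i\ell)\ell-o(1).$$

The last expression equals $\nu\ell+(\nu\ell)^2/2-o(1)$. Lemma 2 gives $\|\zeta\|^2\le\nu\ell+o(1)$. Thus $\nu\ell\le\epsilon_n$ for a nonrandom sequence $\epsilon_n\to0$.

Let $\mathcal F_n$ consist of the sets of size at most $K$ obtained by adding at most $\epsilon_n/\ell$ features to a member of $\mathcal A$. Then $\hat S_k\in\mathcal F_n$, and $\log|\mathcal F_n|=o(n)$ by (S.2). For a fixed set of size $o(n)$, each quantity in (3.1) exceeds a given $\epsilon$ with exponentially small probability. A union bound over $\mathcal F_n$ proves (3.1).

In whitened coordinates, (3.1) gives $\|\hat\beta_S-\delta_S\|=o(1+\|\delta_S\|)$ and the claim for $\hat\Delta_S$. The formula for the error follows from (3.1) and

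$$0\le\|\delta_S\|-\hat\beta_S^T\delta_S/\|\hat\beta_S\|\le2\|\hat\beta_S-\delta_S\|.\qquad∎$$

**Proof of Theorem 2(b).** Now $V\le C$ by (S.3), so $w_j/v_j=1+o(1)$. By Theorem 2(a), (S.9) and Lemma 2,

$$\nu\ell-o(1)\le\sum_{J_0}\hat\theta_j/v_j=\sum_{J_0}\zeta_j^2+o(1)\le\|\zeta\|^2+o(1)\le\nu\ell+o(1).$$

All these terms therefore agree up to $o(1)$. Since each $\hat\theta_j/v_j$ is at least $\{1-o(1)\}\ell$, we obtain

$$\sum_{J_0}|\hat\theta_j-\ell v_j|=o(1),\qquad\sum_{J_1}\zeta_j^2=o(1).$$

Moreover, properties (i)–(iii) of Lemma 2 apply for every fixed $\epsilon$. A heavy block has $Q_i=\Gamma_i^{1/2}$, so (i) extends (S.8) to all blocks. It follows that $\sum_{J_1}(z_j-a_j)^2=o(1)$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2(c).** Let $\nu_i$ be the number of steps of $J_0$ in block $i$. The preceding estimates give $\sum_i|\rho_i-\ell\nu_i|=o(1)$. Theorem 2(a) gives $\ell\nu_i\le C/h^3$. Hence, uniformly for $j$ in block $i$,

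$$G_i=\exp\big(\ell\,|\{j'\in J_0:j'>j\}|\big)+o(1)=G_{jk}+o(1),$$

where the second equality uses (b). These factors are bounded.

By (S.7), (S.8) and Lemma 2(ii), the whitened slope is within $o(1)$ of the vector $(G_{jk}z_j)_{j\le k}$. Taking its squared norm gives the formula for $\hat\beta_k^T\Sigma\hat\beta_k$. Taking its inner product with $a$ gives the formula for $\hat\beta_k^T\delta$, because $\sum_j|a_jz_j-a_j^2|=o(1)$.

In the balanced case, $\hat\mu_0+\hat\mu_1$ is independent of $(\hat\delta,\hat\Sigma)$. The error of the estimated midpoint along $\hat\beta_k/(\hat\beta_k^T\Sigma\hat\beta_k)^{1/2}$ is thus $N(0,1/n)$. Its maximum over $k\le K$ is $o_P(1)$. This gives the formula for $R_k$. ∎

**Proof of Theorem 2(d).** Let $S=\hat S_k$. By (a), features with $\theta_{Sc}<v\ell/2$ contribute zero. For the others, (S.1) and Lemma 2(iii) give

$$\big(\theta_{Sc}^{1/2}-\hat\theta_{k+1}^{1/2}\big)_+\le\epsilon\,\theta_{Sc}^{1/2}+C|\xi_c|/\sqrt m.$$

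The sum of squares is at most $2\epsilon^2\kappa\Delta_p+C\epsilon$, and $\epsilon$ is arbitrary. ∎

### S6. Proofs of the corollaries

We first record three consequences of Theorem 2 for bounded $\Delta_p$. By (a), we can take $T\ge2$ so large that $\hat D_K>\Delta_p+1$ w.h.p.

Next, suppose that $k\le K$ and that $\hat\theta_j\ge\ell(v_j+\epsilon)$ for $2\le j\le k$, with $\epsilon>0$ fixed. Then (b) forces $\ell|J_0|=o(1)$. By (b) and (c),

$$\hat D_k,\quad\hat\beta_k^T\delta\quad\text{and}\quad\hat\beta_k^T\Sigma\hat\beta_k\quad\text{all equal }D_k+o(1).\tag{S.10}$$

Finally,

$$\min_{2\le j\le K}\hat\theta_j\le\ell\{v+D_K+o(1)\}.\tag{S.11}$$

Indeed, suppose that the minimum exceeds $\ell(v+D_K+2\epsilon)$ with $\epsilon<1$. Then (S.10) applies at the first $k$ with $\hat D_k>D_K+\epsilon$, which is a contradiction.

**Proof of Corollary 1.** The first minimizer of $\hat\theta_{k+1}$ over $1\le k<m$ is the largest value of $k(\tau)$. By Theorem 1, it equals $\hat k$ w.h.p. Since $D_k$ is nondecreasing, the first claim follows from Theorem 1.

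For the second, let $S=\hat S_{\hat k}$. The bound is trivial when $|U|\ell$ is large, so assume $|U|\ell\le C$. As in Das and Kempe (2011), the Schur complement formula gives

$$\Delta_U-\Delta_S\le\Delta_{U\cup S}-\Delta_S\le\lambda_{\min}^{-1}\sum_{c\in U\setminus S}\theta_{Sc}.$$

By Theorem 2(d) and (S.11), the sum is at most $|U|\ell(v+\Delta_p)+o(1)$. ∎

**Proof of Corollary 2.** We use the classical correspondence between regression and discriminant analysis. Condition on the response vector $\mathbf y$, and let $\mathbf X$ be the design matrix. Set $m=n-1$, $v=m/\|\mathbf y\|^2$ and

$$\delta=\mathrm{Cov}(x,y),\quad \Sigma=\mathrm{Cov}(x\mid y),\quad \hat\delta=\frac{\mathbf X^T\mathbf y}{\|\mathbf y\|^2},\quad m\hat\Sigma=\mathbf X^T\mathbf X-\|\mathbf y\|^2\hat\delta\hat\delta^T.$$

The distributions in (2.1) hold, with $v\to1$ in probability. Apart from the formula for $R_k$, Theorem 2 uses nothing else.

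We have $\sigma_S^2=1/(1+\Delta_S)$, so $\Delta_p$ is bounded. Also $\mathrm{Var}(y\mid x)\,\mathrm{Cov}(x)\preceq\Sigma\preceq\mathrm{Cov}(x)$, so Condition 2 holds.

By the Sherman–Morrison formula, the fit on $S$ has $\mathrm{RSS}=m/(v+\hat\Delta_S)$ and coefficient $b=\hat\beta_S/(v+\hat\Delta_S)$. The two searches therefore coincide, and $F_j=(n-j)\hat\theta_j/v_j$. The prediction error is $(1-b^T\delta_S)^2+b^T\Sigma_{SS}b$.

In case (a), (S.10) applies to all accepted steps up to $K$. Since $\hat D_K>\Delta_p+1$, the search stops before step $K$. Substituting (S.10) into the two expressions above proves the claim.

In case (b), Theorem 2(a) shows that, for every $T$, w.h.p. the first $\lceil T/\ell\rceil$ steps are accepted and $\hat D_K\ge vT/2$. Hence $\mathrm{RSS}/n\to0$. ∎

### S7. Proofs of the propositions

**Proof of Proposition 1.** Take $g=\lfloor\rho/\ell\rfloor$ independent groups of $B=\lceil e^{\alpha L}\rceil$ features, where $\rho$ is a small constant. Within a group, let the variances be one, the correlations $1/2$ and the mean differences $10\sqrt\ell$. The other features are independent standard normal variables in both classes. Put $\tau=100\ell$.

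Then $\kappa=B+1$. Any $i$ members of a group have distance $2\tau i/(i+1)$. So every population increment is at most $\tau$, and $\Delta_p\le200\rho$.

Let $\eta=\sqrt\alpha/3$ and $k_1=\lfloor\eta^2g/10\rfloor$. A fixed $S$ with $|S|<k_1$ misses at least $g/2$ groups. In each of these, (S.1) has $\xi_c=(\xi_0+\xi'_c)/\sqrt2$ with independent standard normal terms, and the groups are independent. A given group has no member with $\xi_c\ge\eta\sqrt{2L}$ with probability at most

$$P(\xi_0<-\eta\sqrt L)+P(\max_c\xi'_c<3\eta\sqrt L)\le e^{-\eta^2L/2}.$$

All these groups fail with probability at most $e^{-\eta^2gL/4}$. By (S.2), w.h.p. this happens for no such $S$. Since $v\to4$ and $\max_c\hat\sigma_{cc}\to1$, we get $\hat\theta_j\ge(10+\eta)^2\ell$ for $j\le k_1$. The search thus takes at least $k_1$ steps, and

$$\hat D_{k_1}^{1/2}-D_{k_1}^{1/2}\ge\eta(k_1\ell)^{1/2}\ge\eta^2\sqrt\rho/4.$$

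Write $e(S)=\|\Sigma_{SS}^{-1/2}(\hat\delta-\delta)_S\|$, which is increasing in $S$. By (S.2) and the singular value bound, w.h.p. every $S$ with $|S|\le4g$ has $e(S)^2\le17\rho$, and its whitened $\hat\Sigma_{SS}$ is within $C\sqrt\rho$ of $I$. Here $C$ is absolute.

For small $\rho$, these bounds give $\hat\Delta_S^{1/2}\le19\sqrt\rho$. Accepting $4g$ steps would require $\hat\Delta_S\ge400\rho-o(1)$, so the search stops earlier. The same bounds give $e(\hat S_{k_1})\ge\eta^2\sqrt\rho/4-C\rho$. At the final set $S\supseteq\hat S_{k_1}$,

$$\|\Sigma_{SS}^{1/2}(\hat\beta_S-\beta_S)\|\ge e(S)-C\rho\ge\eta^2\sqrt\rho/4-C\rho.$$

This is positive for small $\rho$. ∎

**Proof of Proposition 2.** Take $T$ large. Let $H$ be the set of the $qg=o(m)$ features in the groups. Enlarging $\mathcal A$ by taking unions with subsets of $H$ preserves $\log|\mathcal A|=o(m)$. We may therefore assume that all steps in $H$ belong to $J_1$.

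The population increments in $H$ take finitely many values in units of $\ell$. Put $x^*=4+D^*$. Let $\epsilon$ be less than a third of every nonzero gap among these values and $x^*$. Theorem 2(b) and (d) give two facts.

- (F1) All but $o(g)$ of the steps in $H$ have $|\hat\theta_j-\theta_j|\le\epsilon\ell$.
- (F2) Just before any step $j$, only $o(g)$ groups contain a candidate with increment at least $\hat\theta_j+\epsilon\ell$.

*Order within groups.* Consider the steps at which a group first departs from the population order, at position $i$. By (F1) and the assumption on the other candidates, all but $o(g)$ of them have $\hat\theta_j\le(x_i-2\epsilon)\ell$. Apply (F2) at the first step with this property. Only $o(g)$ groups are then still in order with fewer than $i$ selected members. So only $o(g)$ groups ever depart from the order.

*Lower bound.* Fix $t<D^*$, and take $\epsilon<(D^*-t)/2$. Suppose that a step has $\hat D_{j-1}\le t$ and $\hat\theta_j\le(4+t+\epsilon)\ell$. By (F2), $D_{j-1}\ge\Psi(x^*)-o(1)\ge D^*-o(1)$. This contradicts the inequality $D_{j-1}\le\hat D_{j-1}+o(1)$, which follows from Theorem 2(b).

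There is thus no such step, and (S.10) gives $D_k\ge\min(\hat D_k,t)-o(1)$. With Theorem 2(a), the same argument gives $\min_j\hat\theta_j\ge\{x^*-o(1)\}\ell$.

*Upper bound.* Let $j_0\le K$ be the last step with $\hat\theta_{j_0}\le(x^*+\epsilon)\ell$. By Theorem 2(a), $\hat D_{j_0}\le D^*+\epsilon+o(1)$. By (F2), all but $o(g)$ groups have no candidate with increment above $x^*\ell$ at that time. By (F1), only $o(g)$ of them receive a later step. Hence $D_K\le D^*+\epsilon+o(1)$.

If there is no such $j_0$, then (F1) gives $D_K\le\Psi(x^*+\epsilon)+o(1)\le D^*+\epsilon+o(1)$.

Together the two bounds show that $D_k=\min(\hat D_k,D^*)+o(1)$. With (S.11), they also give the limit of the smallest increment.

*The error.* If $t\le D^*$, then $G_{jk}=1+o(1)$. If $t>D^*$, then $G_{jk}=(4+t)/\{4+\max(\hat D_j,D^*)\}+o(1)$. Writing $G=(4+t)/(4+D^*)$, the two sums in Theorem 2(c) tend to

$$GD^*\qquad\text{and}\qquad G^2D^*+\int_{D^*}^t\Big(\frac{4+t}{4+s}\Big)^2ds=G^2\Big\{D^*+\frac{(4+D^*)(t-D^*)}{4+t}\Big\}.$$

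The stated limits follow. ∎
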